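# Finding the Best Action in Hindsight in Adversarial Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial bandit convex optimization, a learner can compete with the best action in hindsight with regret $\widetilde O(d^{3/2}\sqrt n)$ (Bakhtiari et al., 2026). We ask whether it can also name that action, or say what its regret was. We show that the minimax error of both tasks is
$$\Theta\Big(n\,(\log n/n)^{2/(d+4)}\Big)$$
on every convex body, with constants that depend on neither the body nor the dimension. We also determine the trade-off with regret: among learners with expected regret at most $R$, the minimax error is $\Theta(n(\log n/R)^{2/(d+4)})$. The upper bound assumes only that the losses are convex and bounded, and it holds against an adaptive adversary. The algorithm gives every candidate action its own smoothing distribution, whose mean is fixed and whose shape is learned, and serves all candidates with one sample per round.

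## 1 Introduction

A learner plays $n$ rounds against an adaptive adversary. In each round it picks a point of a convex body $\mathcal K\subset\mathbb R^d$ and sees one noisy value of the current convex loss. The Smooth ONS algorithm of Bakhtiari et al. (2026) has regret $\widetilde O(d^{3/2}\sqrt n)$, and its restart test even certifies from the observations that an epoch had negative regret. But the certificate is one-sided, and the algorithm never identifies the action it is competing against. We ask whether this is avoidable. Can a learner name the best action in hindsight, or estimate its own regret?

We answer both questions up to universal constants. Even if the learner ignores its regret, the best possible error is $n(\log n/n)^{2/(d+4)}$. Competing with the best action therefore takes polynomially many rounds in $d$, while finding it takes exponentially many. If the learner must also have regret $\widetilde O(d^{3/2}\sqrt n)$, the best possible error is $\widetilde\Theta(n^{1-1/(d+4)})$.

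The upper bound is the harder half. After dividing by $n$, it is the classical rate for uniformly estimating one fixed, twice differentiable function. Our losses need not be smooth, and the adversary may place kinks wherever the learner has sampled least. No exploration plan fixed in advance attains the rate. Our algorithm relies on two facts: the curvature of the cumulative loss can only grow, and a bounded convex function cannot be sharply curved in many of the places where a minimizer could end up.

## 2 Related Work

Bubeck et al. (2017) gave the first polynomial-time algorithm with regret $\widetilde O(\operatorname{poly}(d)\sqrt n)$. The rate $\widetilde O(d^{3/2}\sqrt n)$ is due to Bakhtiari et al. (2026) and mt0-svg (2026), who also proves a nearly matching lower bound. He and Zhang (2026) reduce the computation and the logarithmic factors. When all losses are equal, averaging the actions turns low regret into a near-optimal point, and $\widetilde O(d^{2+1/\sqrt2}/\varepsilon^2)$ queries suffice for accuracy $\varepsilon$ (Obozov et al., 2026). This conversion fails when the losses change.

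For finitely many actions, Abbasi-Yadkori et al. (2018) study identification of the best action in hindsight and show that uniform sampling is optimal against an adversary. Brukhim et al. (2026) identify an action that is good over a future window. Trade-offs between regret and inference in stochastic bandits appear in Bubeck et al. (2009) and Simchi-Levi and Wang (2023). For a fixed function, Stone (1982) gives the uniform estimation rate under smoothness, Simchowitz et al. (2018) show that adaptive sampling helps in univariate convex regression, and Balkanski and Singer (2017) show that convex optimization from passive samples needs exponentially many samples. We know of no earlier result on our two tasks for adversarial convex losses.

Our proof borrows several ideas. Paying for smoothing bias with the shrinkage of the sampling distribution follows the log-determinant argument used by Bakhtiari et al. (2026), and Lemma 5 is a relative of their regret-switching lemma. Smoothing with a contracted exponential-weights distribution is in the spirit of Bubeck et al. (2017). The exponent $d/2$ comes from polytope approximation (Dudley, 1974). Counting large regions by volume and small ones by polar volume follows Naszódi et al. (2020) and Arya et al. (2024). Treating regions of atypical volume more finely, to save a logarithm, follows Arya et al. (2022).

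## 3 Notation and Problem Formulation

We use the protocol of Bakhtiari et al. (2026). In round $t$ the adversary, who may randomize and sees the whole past, picks a convex $f_t:\mathcal K\to[0,1]$. The learner then draws fresh randomness $\zeta_t$, plays $A_t\in\mathcal K$ and observes $Y_t=f_t(A_t)+\xi_t$. With $\mathbb E_t$ denoting expectation given the past and $f_t$, the noise satisfies $\mathbb E_t[\xi_t\mid\zeta_t]=0$ and $\mathbb E_t[e^{\xi_t^2}\mid\zeta_t]\le2$. Let
$$F_t=\sum_{s\le t}f_s,\qquad F_t^\star=\inf_{\mathcal K}F_t,\qquad \operatorname{Reg}_t=\sum_{s\le t}f_s(A_s)-F_t^\star .$$
After round $t$ the learner reports a point $\hat x_t\in\mathcal K$ and a number $\hat R_t$. Their errors are
$$\operatorname{Gap}_t=F_t(\hat x_t)-F_t^\star,\qquad \operatorname{Err}_t=|\hat R_t-\operatorname{Reg}_t| .$$

We write $\mathbb B_r$ for the Euclidean ball of radius $r$, $|P|$ for volume, $P^\circ$ for the polar and $\|\cdot\|_P$ for the gauge of $P$. The letters $c,C$ denote positive universal constants that may change between occurrences.

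**Volume inequalities.** We use four classical facts about a convex body $P\subset\mathbb R^d$.

- **(G1)** If $P$ has centroid $0$, then $|P\cap-P|\ge2^{-d}|P|$ (Milman and Pajor, 2000).
- **(G2)** $|P-P|\le4^d|P|$ (Rogers and Shephard, 1957).
- **(G3)** If $P=-P$, then $c^d|\mathbb B_1|^2\le|P||P^\circ|\le|\mathbb B_1|^2$ (Santaló, 1949; Bourgain and Milman, 1987).
- **(G4)** If $P=-P$, then after a linear change of coordinates both $P\cap\mathbb B_1$ and $P^\circ\cap\mathbb B_1$ have volume at least $c^d|\mathbb B_1|$. This is Milman's $M$-position (Pisier, 1989, Chapter 7).

The problem is affine invariant. We put the centroid of $\mathcal K$ at $0$ and let $\mathcal K_0=\mathcal K\cap-\mathcal K$, so that $\mathcal K\subseteq d\mathcal K_0$. For the upper bound we also assume $\mathbb B_1\subseteq\mathcal K_0\subseteq\mathbb B_{\sqrt d}$, by John's theorem.

**Flat regions.** For an interior point $x$, let $M(x)=(\mathcal K-x)\cap(x-\mathcal K)$ be its centered Macbeath region. Given a tolerance $\tau>0$, define
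$$D_t(x,z)=F_t(x+z)+F_t(x-z)-2F_t(x),\qquad T_t(x)=\{z\in M(x):D_t(x,z)\le\tau\}.$$
The function $D_t(x,\cdot)$ is even and convex, vanishes at $0$, and is nondecreasing in $t$. Hence the *flat region* $T_t(x)$ is a symmetric convex set that shrinks over time.

## 4 The Algorithm

*Anchored Smoothing* has three ingredients. Every candidate action smooths the losses with its own distribution. A single sampling density serves all candidates. Finally, displacements and candidates are discarded once they can no longer matter. The algorithm explores in a fraction $\gamma$ of the rounds and leaves the others to a *base learner*.

Given $\varepsilon\in(0,1]$, set
$$\tau=\varepsilon n,\qquad \eta=\frac d\tau,\qquad r=\frac{\varepsilon}{20},\qquad \rho=\frac r{nd},\qquad N=\Big(\frac{C_0}{\varepsilon}\Big)^{d/2},$$
where the universal constant $C_0$ is fixed in Section 5. Let $\Lambda=\rho\mathbb Z^d$, let $[y]$ be a nearest lattice point to $y$, and let $Q=[-\rho/2,\rho/2]^d\subseteq\frac r{2n}\mathcal K_0$.

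The algorithm keeps a set $\mathcal X_t$ of candidates, a symmetric set $Z_t(x)$ of displacements for each candidate, and estimates $\hat F_t(x,z)$ of $F_t(x+z)$. Initially
$$\mathcal X_1=\{x\in\Lambda:x+4r\mathcal K_0\subseteq\mathcal K\},\qquad Z_1(x)=\Lambda\cap\tfrac14M(x),\qquad \hat F_0=0 .$$
Write $\hat D_t(x,z)=\hat F_t(x,z)+\hat F_t(x,-z)-2\hat F_t(x,0)$.

**Anchored smoothing.** Fix $x\in\mathcal X_t$ and suppress it from the notation. Define
$$w_t(z)=e^{-\eta\hat D_{t-1}(z)},\qquad v_t=\rho^d\sum_{z\in Z_t}w_t(z),\qquad k_t=\frac1d\log\frac{\varepsilon^{d/2}|\mathcal K|}{v_t},\qquad \alpha_t=\frac1{60(1+k_t^2)} .\tag{1}$$
Let $V_t\in Z_t$ have law proportional to $w_t$, and let $U_t$ be $V_t$ plus an independent uniform point of $Q$. The smoothing density $\kappa_{t,x}$ is the density of $\alpha_tU_t$.

This density is symmetric, so its mean never moves. Like the covariance of Smooth ONS, it narrows in directions where curvature has been observed. The number $k_t$ measures how far the effective volume $v_t$ is from the typical value $\varepsilon^{d/2}|\mathcal K|$.

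**Shared exploration.** We normalize the upper envelope of all the shifted smoothing densities:
$$q_t(y)=\max_{x\in\mathcal X_t,\ z\in Z_t(x)}\kappa_{t,x}(y-x-z),\qquad N_t=\int q_t,\qquad p_t=\frac{q_t}{N_t}.\tag{2}$$
Both $U_t$ and $z+\alpha_tU_t$ lie in $M(x)/2$, so $p_t$ is supported in $\mathcal K$. With $I_t$ indicating an exploration round, the update for $x\in\mathcal X_t$ and $z\in Z_t(x)$ is
$$\hat F_t(x,z)=\hat F_{t-1}(x,z)+I_tY_t\,\frac{\kappa_{t,x}(A_t-x-z)}{\gamma\,p_t(A_t)} ,\tag{3}$$
where the increment is zero if $I_t=0$.

**Pruning and elimination.** After the update, set
$$\begin{aligned}Z_{t+1}(x)&=\{z\in Z_t(x):\hat D_t(x,z)\le3\tau\},\\ \mathcal X_{t+1}&=\{x\in\mathcal X_t:\hat F_t(x,z)\le\hat F_t(x,0)+\tfrac32\tau\ \text{ for all }z\in\Lambda\cap r\mathcal K_0\}.\end{aligned}\tag{4}$$
A surviving candidate keeps all displacements in $\Lambda\cap r\mathcal K_0$, so the second test is always defined.

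> **Algorithm 1: Anchored Smoothing.** For $t=1,\dots,n$:
>
> 1. Compute $p_t$ by (1) and (2). If $\mathcal X_t=\emptyset$ or $N_t>N$, *halt* and leave all remaining rounds to the base learner.
> 2. Draw $I_t\sim\operatorname{Bernoulli}(\gamma)$. If $I_t=1$, play $A_t\sim p_t$. Otherwise let the base learner play and observe this round.
> 3. Apply (3) and (4).
> 4. Report $\hat x_t\in\arg\min_{x\in\mathcal X_{t+1}}\hat F_t(x,0)$ and $\hat R_t=\sum_{s\le t}Y_s-\hat F_t(\hat x_t,0)$, clipped to $[-n,n]$.
>
> Any report left undefined is set to zero.

**Computation.** The algorithm stores $(nd)^{O(d)}$ numbers, and $p_t$ is piecewise constant on boxes. We make no attempt to optimize its running time.

Let $R_0\ge\sqrt n$ bound the expected regret of the base learner against every adversary. For Smooth ONS one may take $R_0=\widetilde O(d^{3/2}\sqrt n)$.

**Theorem 1.** *Let $n\ge2$, $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and $L=\log(n/\delta)$. Let $A$ be a sufficiently large universal constant and set*
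$$\varepsilon=A\Big(\frac L{\gamma n}\Big)^{2/(d+4)} .$$
*If $\varepsilon\le1$, run Algorithm 1. Otherwise run the base learner and set all reports and estimates to zero. Then $\mathbb E\operatorname{Reg}_n\le R_0+\gamma n$. With probability at least $1-\delta$, for all $t\le n$,*
$$\operatorname{Gap}_t\le2\varepsilon n,\qquad \operatorname{Err}_t\le2\varepsilon n,\qquad \sup_{y\in\mathcal K/2}\big|\hat F_t([y],0)-F_t(y)\big|\le2\varepsilon n .$$

**Theorem 2.** *There are universal $c,n_0>0$ such that the following holds for every $d$, every convex body, $n\ge n_0$ and $3\le R\le n$. Suppose a learner has $\mathbb E\operatorname{Reg}_n\le R$ against every adversary. Then, under $\mathcal N(0,1/4)$ noise, an adversary that changes the loss only once forces*
$$\min\{\mathbb E\operatorname{Gap}_n,\ \mathbb E\operatorname{Err}_n\}\ge c\,n\Big(\frac{\log R}R\Big)^{2/(d+4)} .$$
*An oblivious adversary forces the same bound with $\log R$ replaced by $1$.*

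Every learner satisfies the hypothesis with $R=n$. Taking $\delta=1/n$ in Theorem 1, with $\gamma=1$ or $\gamma=R/(2n)$, gives the following.

**Corollary 3.** *Let $n\ge n_0$, and let $R=n$ or $2R_0\le R\le n$. On every convex body, among learners with expected regret at most $R$, the minimax values of $\mathbb E\operatorname{Gap}_n$ and $\mathbb E\operatorname{Err}_n$ are both within universal constant factors of $n(\log n/R)^{2/(d+4)}$.*

## 5 The Population Estimates

In this section we set estimation noise aside. For $x\in\mathcal X_t$ and $z\in M(x)/4$, define the *population estimates*
$$\bar f_t(x,z)=\mathbb E_{U_t}f_t(x+z+\alpha_tU_t),\qquad \bar F_t(x,z)=\sum_{s\le t}\bar f_s(x,z),$$
and form $\bar D_t$ from $\bar F_t$ as $\hat D_t$ is formed from $\hat F_t$. The increment in (3) has conditional mean $\bar f_t(x,z)$. Call a round *completed* if the algorithm has not halted in or before it. Appendix B shows that, with high probability, every completed round satisfies
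$$|\hat F_t(x,z)-\bar F_t(x,z)|\le\frac\tau{8d}\qquad\text{for all }x\in\mathcal X_t,\ z\in Z_t(x).\tag{5}$$

**Proposition 4.** *Suppose that $\varepsilon\le1$ and (5) holds in every completed round. Then the algorithm never halts, and for every $t$ and $y\in\mathcal K/2$,*
$$\operatorname{Gap}_t\le2\tau,\qquad |\hat F_t(\hat x_t,0)-F_t^\star|\le\tfrac{13}8\tau,\qquad |\hat F_t([y],0)-F_t(y)|\le2\tau .$$

We first record three elementary facts.

- Since $n\ge(A/\varepsilon)^{(d+4)/2}$, we have $\tau\ge A^{(d+4)/2}\ge4d$.
- By (5), $|\hat D_t-\bar D_t|\le\tau/(2d)$.
- For a candidate $x$, every $y\in x+M(x)/2$ satisfies $y+2r\mathcal K_0\subseteq\mathcal K$. Since the losses are convex with values in $[0,1]$,
$$|f_t(y)-f_t(y')|\le\frac{\|y-y'\|_{\mathcal K_0}}{2r}\qquad\text{for }y,y'\in x+\tfrac12M(x).\tag{6}$$

In particular, within this set a shift by a point of $Q$ changes $f_t$ by at most $1/(4n)$, and $8Q\subseteq T_t(x)$.

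In Steps 1–3 we fix a completed round $t$ and a candidate $x\in\mathcal X_t$, and suppress $x$.

**Step 1: Relating the smoothing bias to the observed curvature.** For $s\le t$ let
$$b_s=\mathbb E f_s(x+U_s)-f_s(x),\qquad \Delta_s(z)=\bar f_s(z)+\bar f_s(-z)-2\bar f_s(0),\qquad m_s=\mathbb E\,\Delta_s(V_s),$$
with expectations over $U_s$ and $V_s$ only. Convexity gives $b_s\ge0$ and $0\le\Delta_s\le2$. Write
$$x+z+\alpha_sU_s=\tfrac12(x+2z)+\alpha_s(x+U_s)+(\tfrac12-\alpha_s)x .$$
Jensen's inequality and this decomposition give
$$f_s(x+z)\le\bar f_s(z)\le\tfrac12\big(f_s(x)+f_s(x+2z)\big)+\alpha_sb_s .\tag{7}$$
By the symmetry of $V_s$, then (7), and then (6),
$$\frac{m_s}2=\mathbb E\bar f_s(V_s)-\bar f_s(0)\ge\mathbb Ef_s(x+V_s)-f_s(x)-\alpha_sb_s\ge(1-\alpha_s)b_s-\frac1{4n}.$$
Hence $b_s\le m_s+1/(2n)$.

**Step 2: Summing the bias.** Let $\bar w_s(z)=e^{-\eta\bar D_{s-1}(z)}$, and define $\bar v_s$ and $\bar k_s$ from $\bar w_s$ as in (1), with the same set $Z_s$. The ratio $w_s/\bar w_s$ lies in $[e^{-1/2},e^{1/2}]$. So $|k_s-\bar k_s|\le1/2$, and the normalized weights differ by a factor of at most $e$.

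We have $Z_{s+1}\subseteq Z_s$ and $\eta\Delta_s\le1$. Using $e^{-a}\le1-a/2$ on $[0,1]$,
$$\frac{\bar v_{s+1}}{\bar v_s}\le1-\frac{\eta m_s}{2e},\qquad\text{so}\qquad \bar k_{s+1}-\bar k_s\ge\frac{m_s}{6\tau}.$$
The intervals $[\bar k_s,\bar k_s+m_s/(6\tau))$ are therefore disjoint. Every $k$ in the $s$th interval is within distance $1$ of $k_s$, which implies $1+k^2\le3(1+k_s^2)$. Consequently
$$\sum_{s\le t}\frac{m_s}{1+k_s^2}\le18\tau\int_{\mathbb R}\frac{dk}{1+k^2}=18\pi\tau .$$
Step 1 now gives $\sum_{s\le t}\alpha_sb_s\le(18\pi\tau+1)/60\le\tau$. Summing (7),
$$F_t(x+z)\le\bar F_t(z)\le\tfrac12\big(F_t(x)+F_t(x+2z)\big)+\tau .\tag{8}$$
At $z=0$, together with (5), this says that every candidate knows its own cumulative loss:
$$F_t(x)-\tfrac18\tau\le\hat F_t(x,0)\le F_t(x)+\tfrac98\tau .\tag{9}$$

**Step 3: The displacements track the flat region.** By (8),
$$D_t(z)-2\tau\le\bar D_t(z)\le\tfrac12D_t(2z)+2\tau .$$
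If $z\in\Lambda\cap T_t/4$, then $D_s(2z)\le\tau/2$ for all $s\le t$. Thus $\hat D_s(z)\le3\tau$, and $z$ has not been pruned. Conversely, if $z\in Z_{t+1}$, then $D_t(z)\le6\tau$. Hence
$$\Lambda\cap\tfrac14T_t\subseteq Z_{t+1}\subseteq6T_t .$$

Suppose that $x\in\mathcal X_{t+1}$. On $Z_{t+1}$ the weights $w_{t+1}$ lie in $[e^{-3d},2]$. Since $8Q\subseteq T_t$, we have $T_t/8\subseteq Z_{t+1}+Q\subseteq7T_t$. Therefore, for $z\in Z_{t+1}$,
$$|T_t|\le C^dv_{t+1},\qquad \kappa_{t+1,x}(y-x-z)\le\frac{2\cdot\mathbf 1\{y\in\mathcal K\cap(x+7T_t)\}}{\alpha_{t+1}^d\,v_{t+1}} .\tag{10}$$

Also, (4), (5) and (8) give $F_t(x+z)\le F_t(x)+3\tau$ for $z\in\Lambda\cap r\mathcal K_0$. Each $u\in r\mathcal K_0/2$ is a convex combination of lattice points in $u+2Q\subseteq r\mathcal K_0$, so
$$F_t(x+u)\le F_t(x)+3\tau\qquad\text{for }u\in\tfrac r2\mathcal K_0 .\tag{11}$$
By the initialization, (10) and (11) also hold for $t=0$.

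**Step 4: The candidates that matter survive.** By (5) and (8), a candidate $x$ passes the test in (4) in all completed rounds $s\le t$ provided that
$$|F_s(x+u)-F_s(x)|\le\tfrac12\tau\qquad\text{for all }u\in2r\mathcal K_0,\ s\le t.\tag{12}$$

If $y\in\mathcal K/2$, then $[y]+\mathcal K_0/4\subseteq\mathcal K$. So $[y]\in\mathcal X_1$, and by convexity the left side of (12) is at most $8rn\le\tau/2$. Thus $[y]$ is never eliminated, and the candidate set is never empty.

Next choose $x_\star\in\mathcal K$ with $F_t(x_\star)\le F_t^\star+\tau/4$, and let $H=(1-\varepsilon/4)x_\star+(\varepsilon/4)\mathcal K$. On $H$, every loss exceeds its value at $x_\star$ by at most $\varepsilon/4$. Apply this to the rounds up to $s$ and, separately, to the rounds after $s$. Since $F_t\ge F_t(x_\star)-\tau/4$, we get
$$-\frac\tau4-\frac{\varepsilon(t-s)}4\le F_s(y)-F_s(x_\star)\le\frac{\varepsilon s}4\qquad\text{for }y\in H,\ s\le t.$$
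So each $F_s$ varies by at most $\tau/2$ on $H$. The point $x^\circ=[(1-\varepsilon/4)x_\star]$ satisfies $x^\circ+4r\mathcal K_0\subseteq H$, because $5r=\varepsilon/4$. It therefore satisfies (12), and
$$x^\circ\in\mathcal X_{t+1},\qquad F_t(x^\circ)\le F_t^\star+\tfrac12\tau .\tag{13}$$

**Step 5: One sample serves all candidates.** Suppose rounds $1,\dots,t$ are completed, where $t\ge0$. We show that $N_{t+1}\le N$. For a slope $\theta\in\mathbb R^d$, let
$$F^\theta(y)=F_t(y)-\langle\theta,y\rangle,\qquad \operatorname{Cap}(\theta)=\{y\in\mathcal K:F^\theta(y)\le\inf\nolimits_{\mathcal K} F^\theta+3\tau\}.$$
Let $\nu_\theta$ be the uniform density on the Minkowski combination $4\operatorname{Cap}(\theta)-3\operatorname{Cap}(\theta)$. The next lemma, proved in Appendix A, says that a point with a small flat region nearly minimizes $F^\theta$ for many slopes.

**Lemma 5 (Tilting).** *For every interior point $x$ there is a convex set $\Theta_x$ with $|\Theta_x|\ge(c\tau)^d|\mathbb B_1|^2/|T_t(x)|$ such that every $\theta\in\Theta_x$ satisfies*
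$$F^\theta(x)\le\inf\nolimits_{\mathcal K}F^\theta+\tau\qquad\text{and}\qquad \nu_\theta\ge\frac{c^d}{|T_t(x)|}\ \text{ on }x+7T_t(x).$$

Fix $x\in\mathcal X_{t+1}$ and abbreviate $T=T_t(x)$, $v=v_{t+1}$ and $k=k_{t+1}$. For $\theta\in\Theta_x$, the lemma and (11) give $\langle\theta,u\rangle\le4\tau$ for $u\in r\mathcal K_0/2$. Thus $\Theta_x\subseteq160n\mathcal K_0^\circ$.

Draw $\theta$ uniformly from $160n\mathcal K_0^\circ$ and let $\nu=\mathbb E\,\nu_\theta$. This probability density does not depend on $x$. By (G1) and (G3), $|\mathcal K_0^\circ|\le2^d|\mathbb B_1|^2/|\mathcal K|$. With (10) and (1),
$$\mathbb P(\theta\in\Theta_x)\ge(c\varepsilon)^d\,\frac{|\mathcal K|}{v}=(c\sqrt\varepsilon\,e^{k})^d .$$
Hence $\nu\ge(c\sqrt\varepsilon\,e^k)^d/v$ on $x+7T$. For $y$ in this set, we now have two ways to bound $1/v$:
$$\frac1v\le\Big(\frac{Ce^{-k}}{\sqrt\varepsilon}\Big)^d\nu(y)\qquad\text{and}\qquad \frac1v=\Big(\frac{e^{k}}{\sqrt\varepsilon}\Big)^d\frac1{|\mathcal K|}.$$
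Use the first when $k\ge0$ and the second when $k<0$. Since $(1+k^2)e^{-|k|}$ is bounded, the factor $\alpha_{t+1}^{-d}$ in (10) is absorbed, and
$$q_{t+1}(y)\le\Big(\frac C{\sqrt\varepsilon}\Big)^d\Big(\nu(y)+\frac{\mathbf 1\{y\in\mathcal K\}}{|\mathcal K|}\Big).$$
Integrating gives $N_{t+1}\le(C_0/\varepsilon)^{d/2}$ for a universal $C_0$ that does not depend on $A$.

**Step 6: Reading off the reports.** By Steps 4 and 5 and induction, every round is completed. By (9) and (13),
$$F_t^\star-\tfrac18\tau\le F_t(\hat x_t)-\tfrac18\tau\le\hat F_t(\hat x_t,0)\le\hat F_t(x^\circ,0)\le F_t^\star+\tfrac{13}8\tau .$$
This proves the first two claims of Proposition 4. The third follows from (9) at $[y]$ and (6). ∎

## 6 The Lower Bound

We prove Theorem 2. The adversary hides many bits in the loss during the first half of the game. In the second half it plays an affine loss that makes one of those bits decisive.

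Appendix D gives a universal $b\in(0,1]$, coordinates, and a symmetric convex body $S\subseteq\mathcal K$ with
$$|S|\ge b^d|\mathbb B_1|,\qquad |\langle s,x\rangle|\le1\quad\text{for }s\in S,\ x\in\mathcal K.\tag{14}$$

**Step 1: Hiding the bits.** Let $\ell_s(x)=\langle s,x\rangle-\|s\|^2/2$ and $\varphi=\max_{s\in S}\ell_s$. The maximum is attained at the Euclidean projection $\Pi x$ of $x$ onto $S$. Strong concavity in $s$ gives
$$\varphi(x)-\ell_s(x)\ge\tfrac12\|\Pi x-s\|^2\qquad\text{for }s\in S,\tag{15}$$
with equality when $x\in S$.

Set $\lambda=(\log R/R)^{1/(d+4)}$ and $h=b\lambda/(24e^4)$. By (14) there is $a\in S/2$ with $\|a\|=h$. Let $s_1,\dots,s_m$ be a maximal $6h$-separated subset of $(S/2)\setminus\mathbb B_{b/4}$. That set has volume at least $(b/4)^d|\mathbb B_1|$, so
$$m\ge\Big(\frac b{24h}\Big)^d\ge e^4\lambda^{-d},\qquad \log m\ge4+\tfrac1{10}\log R .$$
The cells $E_j=\{x\in\mathcal K:\|\Pi x-s_j\|<3h\}$ are disjoint. For $\omega\in\{0,1\}^m$ define
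$$\varphi_\omega=\max\Big\{\varphi,\ \max_{j:\,\omega_j=1}\big(\ell_{s_j+a}+h^2\big)\Big\}.$$
This function is convex with values in $[0,2]$. By (15), bit $j$ affects it only on $E_j$, and by at most $h^2$. Also $\varphi_\omega(0)=0$, while (15) with $s=0$ gives $\varphi_\omega\ge b^2/128$ on every cell.

The adversary draws $\omega$ uniformly and plays $\varphi_\omega/2$ for $n_1=\lfloor n/2\rfloor$ rounds. It then picks an index $J$ and plays $\frac{n_1}{2(n-n_1)}(1-\langle s_J,x\rangle)$ in the remaining rounds. We may reveal $J$ to the learner at that point.

**Step 2: Either report determines $\omega_J$.** Up to an additive constant that depends only on $J$,
$$F_n=\tfrac12n_1h^2\,G,\qquad G=(\varphi_\omega-\ell_{s_J})/h^2\ge0 .$$
Let $p(x)=\langle a,x-s_J\rangle/h^2$, so that $\ell_{s_J+ua}-\ell_{s_J}=h^2(up-u^2/2)$. Taking $u=-1/4$ shows that $G\ge1/32$ wherever $p\le-1/4$.

- If $\omega_J=0$, then $\inf G=G(s_J)=0$.
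- If $\omega_J=1$, then $G\ge p+1/2\ge1/4$ wherever $p>-1/4$, and $G(s_J-a/2)=1/8$. So $1/32\le\inf G\le1/8$.

From $\hat x_n$, guess $\omega_J=1$ exactly when $p(\hat x_n)\le-1/4$. A wrong guess implies $\operatorname{Gap}_n\ge n_1h^2/64$.

From $\hat R_n$, form the estimate $\sum_tY_t-\hat R_n$ of $F_n^\star$, and guess $\omega_J=1$ when the implied estimate of $\inf G$ exceeds $1/64$. A wrong guess implies $\operatorname{Err}_n+|\sum_t\xi_t|\ge n_1h^2/128$.

We have $\mathbb E|\sum_t\xi_t|\le\sqrt n$ and $n_1h^2\ge cn\lambda^2\ge cn^{3/5}$. For $n\ge n_0$ it therefore suffices to show that every guess is wrong with constant probability.

**Step 3: Some bit remains wrong.** Apply the regret guarantee to the adversary that plays the zero loss after round $n_1$. It shows that the expected number of first-half plays in the cells is at most $256R/b^2$.

Let $\mathcal H$ be the learner's first-half history, including its randomness. Let $\Gamma_j$ be the log-likelihood ratio of $\mathcal H$ under $\omega$ against $\omega$ with bit $j$ flipped. Each play in $E_j$ contributes at most $h^4/2$ to the relative entropy $\mathbb E\Gamma_j$, and other plays contribute nothing. So
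$$\frac1m\sum_j\mathbb E\Gamma_j\le\frac{128Rh^4}{b^2m}\le\frac{R\lambda^{d+4}}{20}=\frac{\log R}{20}.\tag{16}$$
Since $\mathbb Ee^{-\Gamma_j}=1$, we have $\mathbb E|\Gamma_j|\le\mathbb E\Gamma_j+2$. By Markov's inequality, $\frac1m\sum_j|\Gamma_j|\le\log m$ with probability at least $1/2$.

Each observation involves at most one bit, so the bits are independent given $\mathcal H$. Let $\hat\omega$ be a posterior mode. Its $j$th bit is wrong with posterior probability $1/(1+e^{|\Gamma_j|})\ge e^{-|\Gamma_j|}/2$. On the event above, Jensen's inequality shows that these probabilities sum to at least $1/2$. Hence
$$\mathbb P(\omega\ne\hat\omega)\ge\tfrac12(1-e^{-1/2})\ge\tfrac16 .$$
This is the $m\log m$ cost of reading $m$ noisy bits (compare Feige et al., 1994).

**Step 4: Choosing $J$.** The adversary cannot always select a wrong bit, because the learner would then reverse its guess. Instead it tosses a fair coin. On heads it sets $\omega'=\omega$, and on tails it draws $\omega'$ independently from the posterior. It lets $J$ be the first index where $\omega'$ and $\hat\omega$ differ, with $J=1$ if there is none.

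Given $\mathcal H$, the vector $\omega'$ has the same law under both outcomes, so the coin remains fair given $(\mathcal H,\omega')$. Suppose $\omega'\ne\hat\omega$. Heads implies $\omega_J\ne\hat\omega_J$. On tails, $\omega_J=\hat\omega_J$ with probability at least $1/2$. Each value of $\omega_J$ thus has conditional probability at least $1/4$. The second half reveals nothing beyond $J$, so every guess is wrong with probability at least $1/24$.

For an oblivious adversary, take $\lambda=R^{-1/(d+4)}$ and draw $J$ uniformly in advance. The right side of (16) becomes $1/20$. By Pinsker's inequality, every guess is wrong with probability at least $2/5$. ∎

## 7 Discussion

Theorem 2 applies to Smooth ONS. In the worst case, no statistic of its transcript estimates its regret with error below $n^{1-1/(d+4)}$, up to logarithmic factors, although its restart test gives one-sided guarantees at scale $\sqrt n$.

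Several questions remain. For oblivious adversaries our bounds differ by a factor $(\log n)^{2/(d+4)}$, and we do not know which is tight. It would also be useful to have an efficient algorithm. A natural candidate replaces our weights by Gaussians that follow the covariance update of Smooth ONS with their means held fixed.

## Appendix A. Tilting

**Proof of Lemma 5.** Write $T=T_t(x)$. Let $\psi(u)=F_t(x+u)-F_t(x)$, with $\psi=+\infty$ outside $\mathcal K-x$. Define the compact convex set
$$P=\{\theta:\psi(u)\ge\langle\theta,u\rangle-\tau\ \text{ for all }u\}.$$
Thus $\theta\in P$ exactly when $F^\theta(x)\le\inf F^\theta+\tau$.

*Step 1.* We show that $\tau T^\circ\subseteq P-P$. If $\|u\|_T>1$, convexity gives $\psi(u)+\psi(-u)\ge\tau\|u\|_T$. The left side is always nonnegative. So for $g\in\tau T^\circ$ and all $u$,
$$\psi(u)\ge\langle g,u\rangle-\tau-\psi(-u).$$
The left side is convex, the right side is concave, and both are finite near $0$. By the separation theorem, an affine function $\langle\theta,u\rangle+\beta$ lies between them. Evaluating at $0$ gives $-\tau\le\beta\le0$. The two inequalities then give $\theta\in P$ and $\theta-g\in P$.

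*Step 2.* Let $\theta_x$ be the centroid of $P$, and let $P_0=(P-\theta_x)\cap(\theta_x-P)$. By (G1), (G2) and (G3),
$$|P_0|\ge8^{-d}|\tau T^\circ|\ge\frac{(c\tau)^d|\mathbb B_1|^2}{|T|},\qquad |\tau P_0^\circ|\le\frac{\tau^d|\mathbb B_1|^2}{|P_0|}\le C^d|T| .$$
Set $\Theta_x=\theta_x+P_0/2\subseteq P$. It has the claimed volume.

*Step 3.* Fix $\theta\in\Theta_x$. For $u\in T$,
$$F^\theta(x+u)\le\tau+2F^\theta(x)-F^\theta(x-u)\le\inf F^\theta+3\tau ,$$
so $x+T\subseteq\operatorname{Cap}(\theta)$. On the other hand, $\theta+P_0/2\subseteq P$ gives
$$F^\theta(x+u)-F^\theta(x)\ge\tfrac12\|u\|_{P_0^\circ}-\tau ,$$
so $\operatorname{Cap}(\theta)\subseteq x+8\tau P_0^\circ$. Therefore
$$x+7T\subseteq4\operatorname{Cap}(\theta)-3\operatorname{Cap}(\theta)\subseteq x+56\tau P_0^\circ .$$
The last set has volume at most $C^d|T|$, which proves the bound on $\nu_\theta$. ∎

## Appendix B. Concentration of the estimates

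**Lemma 6.** *Suppose $\varepsilon\le1$. With probability at least $1-\delta$, (5) holds in every completed round, and $|\sum_{s\le t}\xi_s|\le\tau/8$ for all $t$.*

**Proof.** We use Bernstein's inequality for martingales (de la Peña, 1999). Suppose the differences satisfy $\mathbb E_s|X_s|^p\le\frac{p!}2\sigma^2B^{p-2}$ for all integers $p\ge2$. Then, for each $t\le n$ and $\ell>0$, we have $|\sum_{s\le t}X_s|\le2(\sigma\sqrt{n\ell}+B\ell)$ with probability at least $1-2e^{-\ell}$.

Fix $x\in\mathcal X_1$ and $z\in Z_1(x)$. Whether round $s$ is completed with this pair still present is known before the round's sample is drawn. In such a round the increment in (3) is $W_sY_s$, where $0\le W_s\le N/\gamma$ by (2), and $\mathbb E_sW_s=1$. The noise condition gives $\mathbb E_s[e^{|Y_s|}\mid\zeta_s]\le7$, so
$$\mathbb E_s|W_sY_s|^p\le7\,p!\,(N/\gamma)^{p-1}.$$
Let $X_s=W_sY_s-\bar f_s(x,z)$ in such rounds, and $X_s=0$ otherwise. Bernstein's condition holds with $\sigma^2=B=CN/\gamma$. It holds for $\xi_s$ with the same parameters.

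Since $\mathcal K\subseteq\mathbb B_{d^{3/2}}$ and $\rho\ge1/(20n^2d)$, there are at most $(41d^{5/2}n^2)^{2d}$ pairs $(x,z)$. A union bound over pairs and rounds therefore needs only $\ell\le Cd^2L$. Since $L/(\gamma n)=(\varepsilon/A)^{(d+4)/2}$,
$$\frac{N\ell}{\gamma n}\le Cd^2\Big(\frac{C_0}A\Big)^{d/2}\Big(\frac\varepsilon A\Big)^2 .$$
For $A\ge4C_0$, the right side is at most $C(\varepsilon/(Ad))^2$. All deviations are then at most $C\tau/(Ad)$, which is below $\tau/(8d)$ for large $A$. ∎

## Appendix C. Guarantees of the sampled algorithm

**Proof of Theorem 1.** If $\varepsilon>1$, all three errors are at most $n$. Otherwise, the error bounds follow from Lemma 6, Proposition 4 and
$$\operatorname{Err}_t\le|\hat F_t(\hat x_t,0)-F_t^\star|+\Big|\sum_{s\le t}\xi_s\Big| .$$

For the regret, pad the rounds played by the base learner with zero losses until there are $n$ of them. The adversary, the coins and the exploration rounds together form a valid adaptive adversary for the base learner. Its expected regret on its own rounds is thus at most $R_0$. Each exploration round adds at most $1$ to the regret, and there are at most $\gamma n$ of these in expectation. ∎

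## Appendix D. Affine positioning

We construct the body $S$ in (14). For symmetric convex bodies $P_1,P_2$, the function $y\mapsto|P_1\cap(y+P_2)|$ has integral $|P_1||P_2|$ and support $P_1+P_2$. By the Brunn–Minkowski inequality it is largest at $0$. Hence
$$|P_1\cap P_2|\ge\frac{|P_1||P_2|}{|P_1+P_2|}.$$

Put $P=\mathcal K-\mathcal K$ in the position of (G4). By (G1) and (G2), $|\mathcal K_0|\ge8^{-d}|P|$. Apply the inequality to $\mathcal K_0$ and $P\cap\mathbb B_1$, whose sum lies in $2P$. This gives $|\mathcal K_0\cap\mathbb B_1|\ge c^d|\mathbb B_1|$.

Apply it again to $\mathcal K_0\cap\mathbb B_1$ and $P^\circ\cap\mathbb B_1$, whose sum lies in $\mathbb B_2$. Then $S=\mathcal K_0\cap P^\circ\cap\mathbb B_1$ has volume at least $b^d|\mathbb B_1|$. The second part of (14) holds because $\mathcal K\subseteq P$.

## Appendix E. Fixed exploration plans

A standard two-point argument shows that exploration must react to the observations. Let $\mathcal K=\mathbb B_1$, let the noise be $\mathcal N(0,1/4)$, and suppose the actions are drawn independently of the observations.

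Set $h=n^{-1/(d+2)}/8$. There are at least $(8h)^{-d}$ disjoint open balls of radius $2h$ with centers in $\mathbb B_{1/2}$. One of them, with center $y$, receives at most $n(8h)^d$ plays in expectation. Consider the two fixed losses
$$f_\pm(x)=\tfrac12\max\big\{\|x-y\|,\ h\pm\tfrac12(x-y)_1\big\}.$$
They differ only in that ball, and by at most $h$. The relative entropy between the two transcripts is therefore at most $2nh^2(8h)^d=1/32$. But $f_++f_-\ge h$ everywhere, while $\min f_\pm\le h/3$. By Pinsker's inequality, one of the two losses forces $\mathbb E\operatorname{Gap}_n\ge c\,n^{1-1/(d+2)}$. For every $d$, this exponent is larger than the exponent $1-2/(d+4)$ of Theorem 1.
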